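# Near-Optimal Schedules for Parallelizing Anytime Algorithms: The Case of Several Resource Types and Nonlinear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide resources among runs of anytime algorithms when one success suffices. There may be any number of independent tasks, each with a hidden difficulty class and at most $k$ algorithms whose success profiles are known step functions. Runs may be restarted at a cost and suspended for free. The speed of a run is a concave function of its shares of $p$ resources, which covers any number of processors of $p$ types. For fixed $p$, $k$ and $\varepsilon$, we give a polynomial-time algorithm that takes a prescribed curve of failure probability over time and either certifies that no schedule meets it, or meets it up to a factor $1+\varepsilon$ in time and in probability. With the same stretch in time, we approximately minimize every monotone cost function with a time limit. For the expected time plus resource cost we obtain an ordinary approximation scheme. The main tool is a splicing theorem: locally good schedules can be joined, with a small loss at every moment, if neighbors agree on a bounded amount of information. Unless P = NP, the first result cannot be made polynomial in any of $p$, $k$ and $1/\varepsilon$.

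## 1. Introduction

Suppose that a planner holds several hundred constraint problems and needs a solution to any one of them. Some may be unsolvable, the solver is randomized, and each restart takes time. When should it continue a run, start a fresh one, or turn to another problem?

Suppose next that the machine has processors of two kinds, that different solvers favor different kinds, and that processors are paid for by the hour. Which runs should get which processors?

Suppose finally that the user asks for a 50% chance of an answer within a second, 90% within a minute, and 99.9% within an hour. Can this request be met?

Three features make these questions difficult:

- Runs on the same problem are dependent, since each failure is evidence that the problem is hard.
- Resources are not interchangeable, and doubling the share of a run need not double its speed.
- The whole distribution of the solution time matters.

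Finkelstein, Markovitch, and Rivlin (2003) set up a framework for such questions, with a general cost function and with control over the intensity of each process. For $n$ independent processes on one processor they derive optimality conditions. Their algorithm combines Branch-and-Bound with a minimization over $2n-3$ variables and has no polynomial time bound. A companion paper treats processes on separate processors (Finkelstein, Markovitch, & Rivlin, 2002). They leave open how best to combine restarts with scheduling, and how to schedule efficiently with several types of resources.

Exact solutions are known for the mean time on one processor when runs are independent. A fixed cutoff is optimal for unlimited runs of one algorithm (Luby, Sinclair, & Zuckerman, 1993), and an index rule is optimal for different processes (Dumitriu, Tetali, & Winkler, 2003). On several processors a fixed cutoff is no longer optimal (Luby & Ertel, 1994).

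Dependent runs were treated by dynamic programming by Ruan, Horvitz, and Kautz (2002) and by Sayag, Fine, and Mansour (2006). Streeter, Golovin, and Smith (2007a, 2007b) gave offline algorithms for the mean time on one processor, including a greedy 4-approximation. The factor 4 is optimal when the number of dependent algorithms is unbounded (Feige, Lovász, & Tetali, 2004). Segev and Shaposhnik (2022) gave an approximation scheme for the expected cost of a related problem, testing independent components in batches. Objectives other than the mean were advocated by Huberman, Lukose, and Hogg (1997) and by Graham, Leyton-Brown, and Roughgarden (2023). We know of no published approximation scheme for a general cost function and an unbounded number of processes, even for independent processes on one processor.

The aim of this paper is to handle the three features together. We fix the number of resource types and the number of algorithms per task, and assume concave speeds and free suspension. The numbers of tasks, classes, runs and processors are unrestricted. We show that every achievable performance profile can then be achieved in polynomial time, up to a factor $1+\varepsilon$ in time and in failure probability (Theorem 1). Within this accuracy, and under these assumptions, this answers both open questions above.

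The new ingredient is the splicing theorem (Theorem 2). It says that the past and the future of a near-optimal schedule need to be coordinated only on a bounded number of runs, however many tasks there are. Its proof uses three older ideas. Sitters (2014) divides time into long geometric windows. Lin, Liu, Wierman, and Andrew (2012) average the solutions of overlapping windows in convex control problems. Guessing the large items and rounding a vertex of a linear program is standard in packing and scheduling (Frieze & Clarke, 1984; Lenstra, Shmoys, & Tardos, 1990).

## 2. Motivation

Consider two processes on one processor. The first succeeds after one time unit with probability $1/2$, and the second after two units with probability $3/4$. Otherwise they never succeed. A failure probability of $1/2$ at time 1 is achievable, and so is $1/4$ at time 2. To meet both targets we must stretch time by $3/2$. Thus targets at different times cannot be treated separately.

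Now suppose that we have an old schedule that is good early and a new one that is good late, and that both are good during a long middle period. If we change schedules at time $t$, we must first perform the work that the new one would have done by then. Time is stretched by 2 near $t$. For the mean, a random choice of $t$ hides this loss, as in Sitters (2014). A prescribed profile does not allow such a loss anywhere.

We can do better if each schedule consists of ten parts, each using a tenth of the processor and supplying a tenth of the logarithm of the failure probability. We replace part $j$ at time $10^jt$. Bringing the new part up to date takes $10^{j-1}t$, so the total delay by any time $x$ is at most $x/9$.

Real schedules do not come in equal parts. A run with a large share cannot be divided, runs on one task are dependent, and on many processors a part cannot catch up ten times faster by taking the whole machine. Section 4 deals with these obstacles.

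## 3. A Framework for Scheduling with Several Resources

There are $n$ *tasks*. Task $g$ has at most $k$ algorithms of its own and a hidden *class* $\theta$, drawn from a finite list with probabilities $w_\theta>0$. Algorithm $i$ may be run at most $m_i\in\{1,2,\dots,\infty\}$ times. We call the subjective time of a run its *length*.

In class $\theta$, a run of algorithm $i$ has not succeeded by length $\ell$ with probability $q_{i\theta}(\ell)$. This is a non-increasing, right-continuous step function with $q_{i\theta}(0)=1$, given by a finite list of jumps at positive integers. The classes of different tasks are independent. Given the classes, all runs are independent. The goal is reached when any run succeeds, and nothing else is observed.

There are $p$ *resources*, each of total amount 1. A *schedule* gives each run a measurable vector of shares $x(t)\in[0,1]^p$. The shares of each resource sum to at most 1, and finitely many runs are used in any bounded period. A run of algorithm $i$ gains length at speed $f_i(x(t))$. We assume that $f_i$ is continuous, concave and non-decreasing, that $f_i(1,\dots,1)>0$, and that

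$$0\le f_i(x)\le\Lambda\|x\|$$

for a given $\Lambda$. Here $\|\cdot\|$ is the maximum norm. At rational points $f_i$ is rational and computable in polynomial time. All input numbers are rational and written in binary.

Resource $c$ has a price $\pi_c\ge0$. The *charge* of a schedule is the elapsed time plus $\sum_c\pi_c$ times the consumption of resource $c$ so far. With zero prices, charge is time. Let $X_\Sigma$ be the charge of schedule $\Sigma$ at the first success, or $\infty$ if there is none. The *profile* of $\Sigma$ is

$$S_\Sigma(t)=\Pr[X_\Sigma>t].$$

The framework includes the following setups.

1. **Shared resources.** Each task has one class and one run, $p=1$, and $f_i(x)=x$.
2. **Identical processors.** For $M$ processors take $f_i(x)=\min(Mx,1)$. With a positive price, the charge is a linear combination of time and work. The case $M=n$ corresponds to the independent processes of Finkelstein et al. (2002).
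3. **Processor types.** If there are $M_c$ processors of type $c$, on which algorithm $i$ has speed $v_{ic}$, take
$$f_i(x)=\max\Big\{\sum_c v_{ic}y_c:\ 0\le y_c\le M_cx_c,\ \sum_c y_c\le1\Big\}.$$
4. **Restarts with scheduling.** Each initial state is a task, with classes such as "solvable" and "unsolvable", and $m_i=\infty$. A restart cost is an initial stretch on which $q_{i\theta}=1$. A first run that is exempt from this cost is a second algorithm with $m_i=1$.

**Theorem 1** *Fix $p$, $k$ and $\varepsilon\in(0,1)$. Each of the following can be done in polynomial time.*

*(a) Given pairs of positive rationals $(T_j,G_j)$, either report correctly that no schedule has $S(T_j)\le G_j$ for all $j$, or build $\Sigma$ with*
$$S_\Sigma((1+\varepsilon)T_j)\le(1+\varepsilon)G_j\quad\text{for all }j.$$

*(b) Given $\eta>0$, a limit $T$, and a non-decreasing cost function $u:[0,\infty]\to[0,\infty)$ that is constant on $(T,\infty]$ and has polynomial-time computable rational values at rational points, build $\Sigma$ with*
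$$E\,u\!\left(\frac{X_\Sigma}{1+\varepsilon}\right)\le(1+\varepsilon)\inf_{\Sigma^*}E\,u(X_{\Sigma^*})+\eta.$$

*(c) If some schedule has finite expected charge, build $\Sigma$ with $E X_\Sigma\le(1+\varepsilon)\inf_{\Sigma^*}EX_{\Sigma^*}$.*

The output has piecewise constant shares, and identical runs are listed once with their multiplicity. In (c) it ends with a repeated cycle.

In setups 1–3, a period of constant shares can be replaced by a suspend-resume schedule that makes the same progress by the end of the period (Lawler & Labetoulle, 1978). Our bounds use only the ends of such periods. They therefore hold under suspend-resume control as well.

We begin with two observations. Replacing every $q_{i\theta}$ by $\max(q_{i\theta},\eta)$, for $0<\eta<1$, increases every failure probability by an amount between 0 and $\eta$. Indeed, given the classes, that probability is a product of values of the $q_{i\theta}$, and a product in which a factor has changed is at most $\eta$. We assume from now on that this replacement has been made, and account for it in Section 5.

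Put $h_{i\theta}(\ell)=\ln\big(q_{i\theta}(\ell-1)/q_{i\theta}(\ell)\big)\ge0$ for integers $\ell\ge1$. Let $N_i(\ell)$ be the number of runs of algorithm $i$ whose length is at least $\ell$.

**Claim 1** *The probability that the $m_i$ longest runs of every algorithm $i$ all fail is $\prod_g S_g(N)$, where*

$$S_g(N)=\sum_\theta w_\theta\exp\Big(-\sum_{i\text{ of task }g}\ \sum_\ell h_{i\theta}(\ell)\min(N_i(\ell),m_i)\Big).\tag{1}$$

*As functions of a real vector $N$, both $S_g$ and $\ln S_g$ are convex and non-increasing.*

**Proof:** Exactly $\min(N_i(\ell),m_i)$ of these runs have reached length $\ell$, so independence gives (1). Each exponent is convex and non-increasing. The map $y\mapsto\ln\sum_\theta w_\theta\exp(y_\theta)$ is convex and non-decreasing. This proves the claim for $\ln S_g$, and hence for $S_g$. *Q.E.D.*

**Claim 2** *The limits $m_i$ may be ignored, provided that schedules are evaluated by (1).*

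**Proof:** Take a schedule with piecewise constant shares that exceeds the limits. For $j\le m_i$, give the $j$-th permitted run the shares of the run that is currently $j$-th longest, breaking ties by speed. Its length is then always the $j$-th largest length, and the charge does not increase. Lengths are piecewise linear, so the ranking of the groups of identical runs changes polynomially often. The conversion thus takes polynomial time. *Q.E.D.*

## 4. Splicing Local Plans

In this section and the next, $\varepsilon=1/W$ for an integer $W\ge100p$. The profile is to be evaluated at charges $0<T_1<\dots<T_J$.

### 4.1 Steps

A *step* has a size $\Delta>0$, a time rate $s>0$, and a rate vector $z\in\mathbb R_+^p$ for each run. Let $Z$ be the sum of the rate vectors. Extend $f_i$ to $\mathbb R_+^p$ by truncating each coordinate at 1, and define

$$F_i(s,z)=s\,f_i\Big(\Big(\frac{z_c}{(1+\pi_c)s}\Big)_c\Big),\qquad
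\nu(s,Z)=\max\Big\{s,\max_c\frac{Z_c}{1+\pi_c}\Big\}+\sum_c\frac{\pi_cZ_c}{1+\pi_c}.$$

The step *prescribes* progress $\Delta F_i(s,z)$ to a run of algorithm $i$, and its *load* is $\nu(s,Z)$.

Since $f_i$ is concave and $f_i(0)=0$, the function $F_i$ is non-decreasing in $s$ as well as in $z$. Also $F_i(s,z)\le\Lambda\|z\|$. The function $\nu$ is non-decreasing, positively homogeneous and subadditive, and

$$\max(s,\|Z\|)\le\nu(s,Z)\le s+\sum_cZ_c.\tag{2}$$

**Lemma 1** *A step can be executed with charge $\Delta\nu(s,Z)$ and at least the prescribed progress. Conversely, for any part of a schedule with charge $\Delta$, there is a step of size $\Delta$ and load 1 that prescribes at least as much progress to every run.*

**Proof:** Let $s'\ge s$ be the maximum in the definition of $\nu$. For time $\Delta s'$, give each run the shares $z_c/((1+\pi_c)s')$. These shares are feasible, the charge is $\Delta\nu(s,Z)$, and the progress is $\Delta F_i(s',z)$.

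Conversely, let $\Delta s$ be the duration of the given part. Let $\Delta z_c$ be $1+\pi_c$ times the run's consumption of resource $c$. Then $Z_c/(1+\pi_c)\le s$, so the load is 1. The bound on progress is Jensen's inequality. *Q.E.D.*

### 4.2 Time Scales and Rounding

Let $K$ be the least integer with $(1+\varepsilon)^K\ge1/\varepsilon$, and put

$$L=KW,\qquad d=p(2L+1),\qquad D=(d/\varepsilon+1)^d.$$

Let $\delta$ be the largest power of two with

$$4k(p+1)LD\,\delta\le\varepsilon,\tag{3}$$

and let $H=pL/\delta$. These constants depend only on $p$, $k$ and $\varepsilon$.

Let $t_r=t_0(1+\varepsilon)^r$, with $t_0$ chosen so that $t_{L+1}=T_1$. *Phase* $r\ge1$ is the charge interval $(t_{r-1},t_r]$. We group the phases into *epochs* of $K$ phases, and the epochs into *blocks* of $W$ epochs. Thus block $b$ ends at $t_{bL}$, and an epoch that ends at $t$ starts no later than $\varepsilon t$. Let $B$ be least with $t_{(B-1)L}\ge T_J$. All the $T_j$ lie in blocks $2,\dots,B-1$, and $B$ is polynomial in the input size.

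For a nonzero, nonnegative vector $x$ of dimension at most $d$, its *scale* $\gamma$ is the least power of two with $\gamma\ge\|x\|$. We obtain $\hat x$ by rounding each coordinate up to a multiple of $\varepsilon\gamma/d$. We put $\hat0=0$.

**Lemma 2** *(i) If the sum of a finite family of vectors has all coordinates at most $C$, rounding increases each coordinate of the sum by at most $2\varepsilon C$.*

*(ii) Vectors of scale $\gamma$ round to at most $D$ different vectors, each of norm at most $\gamma$. Hence the different roundings of vectors of scale at most $\gamma$ have total norm at most $2\gamma D$.*

**Proof:** A coordinate of $x$ grows by at most $2\varepsilon\|x\|/d$, and the norms in the family sum to at most $dC$. This gives (i). At scale $\gamma$ a rounded coordinate takes at most $d/\varepsilon+1$ values, all in $[0,\gamma]$. Summing over scales gives (ii). *Q.E.D.*

### 4.3 Plans and Interfaces

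A *plan* for $b\in\{1,\dots,B-1\}$ is a sequence of $2L+1$ steps on a finite set of runs, all starting from length zero. The first step, the *prelude*, has size $t_{(b-1)L}$. It is followed by one step of size $t_r-t_{r-1}$ for each phase $r$ of blocks $b$ and $b+1$. All time rates lie in $\{\varepsilon,2\varepsilon,\dots,1\}$. A run is thus described by its algorithm and a vector in $\mathbb R_+^d$.

The load of a plan is the largest load of its steps. We write $N^P(r)$ for the counts of the lengths prescribed by plan $P$ at the end of phase $r$, and $S^P(r)=\prod_gS_g(N^P(r))$.

The *trace* of a run on a block is its vector of $pL$ rates in that block. The run is *heavy* in the block if its trace has norm greater than $\delta$, and *light* otherwise.

An *interface* for a block consists of:

- a time rate in $\{\varepsilon,\dots,1\}$ for each phase;
- a multiset of at most $H$ pairs (algorithm, trace), with trace coordinates in $\{0,\varepsilon/H,\dots,1\}$.

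A plan *matches* the interface if it has these time rates and its heavy runs in the block form exactly this multiset. Each block has $O(n^H)$ interfaces. A *chain* consists of interfaces $I_1,\dots,I_B$ and plans $P_1,\dots,P_{B-1}$ such that $P_b$ matches $I_b$ and $I_{b+1}$. The light runs of neighboring plans need not be related in any way.

**Lemma 3** *For every schedule $\Sigma^*$ there is a chain of plans of load at most $1+2p\varepsilon$ such that $S^{P_b}(r)\le S_{\Sigma^*}(t_r)$ for every phase $r$ of every $P_b$.*

**Proof:** By Lemma 1, replace each phase of $\Sigma^*$ by a step of load 1. By (2), the rates in a block sum to at most $pL$, so at most $H$ runs are heavy in it. Round their traces up to multiples of $\varepsilon/H$, and round the time rates up to multiples of $\varepsilon$. This defines the interfaces.

Each of the $p+1$ coordinates of $(s,Z)$ grows by at most $\varepsilon$, so the load is at most $1+(p+1)\varepsilon$. Plan $P_b$ uses these steps for its two blocks. Its prelude is obtained by applying Lemma 1 to the charge interval $[0,t_{(b-1)L}]$ and rounding up the time rate. None of these operations decreases a length. *Q.E.D.*

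Let $\alpha=(1+\varepsilon/n)^{-1}$. A *certificate* for a plan $P$ is an array of integers $a_{gr}$ with $S_g(N^P(r))\le\alpha^{a_{gr}}$ for every task $g$ and phase $r$. The *certified failure probability* is

$$\bar S^P(r)=\alpha^{\sum_ga_{gr}}.$$

Certificates allow the next construction to use exact arithmetic.

### 4.4 The Splicing Theorem

The next theorem is an approximate converse of Lemma 3. For a phase $r$ in the $e$-th epoch of its block, put $\mu_r=(e-1)/W$.

**Theorem 2 (The splicing theorem)** *Given a chain of certified plans with rational rates and load at most $1+7p\varepsilon$, one can build in polynomial time a schedule $\Sigma$ such that, for every phase $r$ of every block $b\in\{2,\dots,B-1\}$,*

$$S_\Sigma\big((1+17p\varepsilon)t_r\big)\le\bar S^{P_{b-1}}(r)^{1-\mu_r}\ \bar S^{P_b}(r)^{\mu_r}.\tag{4}$$

**Proof:** We ignore the run limits, as Claim 2 permits. We first execute the prelude and the first block of $P_1$. We then maintain the following invariant: at the start of block $b$, the runs of $P_{b-1}$ are represented by distinct actual runs, each at least as long as $P_{b-1}$ prescribes.

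Fix $b$, and call $P_{b-1}$ the *old* plan and $P_b$ the *new* plan. The words heavy and light refer to block $b$.

*Representing the new runs.* Both plans match $I_b$, so their heavy runs can be paired by algorithm and trace. The actual run that represents an old heavy run will also represent its new partner. Each new light run gets a fresh actual run.

In both plans, replace every light trace $x$ by $\hat x$. We call the resulting prescribed lengths *target lengths*. They are at least the original ones.

Let $Y_r$ be the total rate vector of the heavy runs in phase $r$. Let $U^{\rm old}_{gr}$ and $U^{\rm new}_{gr}$ be the total rounded rate vectors of the light runs of task $g$, and let $U_r^{\rm old}$ and $U_r^{\rm new}$ be their sums over $g$. By (2) and Lemma 2(i) with $C=2$,

$$\nu(s_r,Y_r+U_r^{\rm old})\le1+11p\varepsilon,\qquad\nu(s_r,Y_r+U_r^{\rm new})\le1+11p\varepsilon.\tag{5}$$

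A *bundle* is the set of light runs of one plan that have a given algorithm and a given rounded trace. Order each bundle by non-increasing target length at the start of the block. Its members are prescribed equal progress, so this order remains valid throughout the block.

*Choosing when each task changes plans.* We seek numbers $y_{ge}\ge0$, for $e=1,\dots,W$, with $\sum_ey_{ge}=1$ for each task. Write $\lambda_{ge}=y_{g1}+\dots+y_{ge}$ and $\lambda_{g0}=0$. For every epoch $e$ and every phase $r$ in it, we require

$$\sum_g\big[(1-\lambda_{g,e-1})U^{\rm old}_{gr}+\lambda_{ge}U^{\rm new}_{gr}\big]=(1-\mu_r)U_r^{\rm old}+(\mu_r+\varepsilon)U_r^{\rm new},\tag{6}$$

$$\sum_g\big[(1-\lambda_{g,e-1})a^{\rm old}_{gr}+\lambda_{g,e-1}a^{\rm new}_{gr}\big]=\sum_g\big[(1-\mu_r)a^{\rm old}_{gr}+\mu_ra^{\rm new}_{gr}\big].\tag{7}$$

The choice $y_{ge}=1/W$ is feasible. There are $n+(p+1)L$ equations in all, so a vertex of this polytope has at most that many positive entries. We compute a vertex. Every task has a positive entry, so at most $(p+1)L$ tasks have more than one. We call these tasks *split*. For every other task, each $\lambda_{ge}$ is 0 or 1.

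*The schedule.* In epoch $e$ we execute the phases in order, with the time rates of $I_b$. The following runs take part, at the rates given by their traces:

- all heavy runs;
- the first $\lceil(1-\lambda_{g,e-1})|Q|\rceil$ runs of each old bundle $Q$ of each task $g$;
- the first $\lceil\lambda_{ge}|Q|\rceil$ runs of each new bundle $Q$ of each task $g$.

At the end of epoch $e$ we perform a *replay*. It executes the prelude of the new plan and the phases of epochs $1,\dots,e-1$ for all the new runs, heavy and light, using the rounded traces for the light ones.

The set of participating old runs only shrinks, so each of them is always at least at its target length. The set of participating new runs only grows. A new run that took part in epoch $e$ has, after the replay, received every step up to the end of that epoch. It stays at least at its target length for the rest of the block. Since $\lambda_{gW}=1$, the last replay establishes the invariant for the next block.

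*Failure probability.* Consider the end of a phase $r$ in epoch $e$, a task $g$, and a length $\ell$. Put $\lambda=\lambda_{g,e-1}$.

Suppose that $j$ runs of a new bundle $Q$ have target length at least $\ell$. They come first in $Q$, and the first $\lceil\lambda|Q|\rceil$ runs of $Q$ have reached their targets. So at least $\min(j,\lceil\lambda|Q|\rceil)\ge\lambda j$ runs of $Q$ have actual length at least $\ell$. The same argument applies to old bundles with $1-\lambda$ in place of $\lambda$.

A heavy run has reached its old target. If $\lambda>0$, then $e\ge2$, and it has reached its new target too. The actual counts of task $g$ therefore satisfy

$$N\ge(1-\lambda)N^{\rm old}(r)+\lambda N^{\rm new}(r).$$

By Claim 1, $S_g(N)\le\alpha^{(1-\lambda)a^{\rm old}_{gr}+\lambda a^{\rm new}_{gr}}$. Multiplying over the tasks and using (7) gives the right side of (4).

*Charge.* The ceilings matter only for split tasks, where they add at most one run per bundle. There are two plans and at most $k$ algorithms per task. By Lemma 2(ii) and (3), the ceilings add at most

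$$(p+1)L\cdot2k\cdot2\delta D\le\varepsilon$$

to each coordinate of the total rate. By (6), the total rate in phase $r$ is thus at most

$$(1-\mu_r)(Y_r+U_r^{\rm old})+\mu_r(Y_r+U_r^{\rm new})+\varepsilon U_r^{\rm new}+\varepsilon\mathbf1.$$

By (2), (5) and subadditivity, the load is at most $(1+\varepsilon)(1+11p\varepsilon)+p\varepsilon\le1+14p\varepsilon$.

The replay after an epoch that starts at $t$ has total size $t$ and, by (5), load at most 2. The epochs that end by $t_r$, taken in reverse order, start no later than $\varepsilon t_r,\varepsilon^2t_r,\dots$. Their replays cost at most $2\varepsilon t_r/(1-\varepsilon)\le3\varepsilon t_r$. Phase $r$ is therefore complete by charge $(1+17p\varepsilon)t_r$.

Finally, each bundle is cut at no more than $W$ places, and each block has at most $H$ heavy runs. The number of groups of identical runs remains polynomial. *Q.E.D.*

## 5. Near-Optimal Solution for $n$ Tasks: an Algorithm

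Theorem 2 lets us choose each plan separately once its two interfaces are fixed. A plan has a bounded number of steps, which makes this choice tractable.

**Lemma 4** *Given interfaces for blocks $b$ and $b+1$, one can compute in polynomial time a list of certified plans that match them, have rational rates, and have load at most $1+7p\varepsilon$, with the following property. For every matching plan $P$ of load at most $1+2p\varepsilon$, some $P'$ in the list satisfies*

$$\bar S^{P'}(r)\le(1+3\varepsilon)\max\big(S^P(r),\eta\big)\quad\text{for all its phases }r.$$

The proof is in Appendix A.1.

We optimize an objective general enough to cover all parts of Theorem 1. To each $T_j$ we attach a nonnegative, non-decreasing, convex, piecewise linear function $\varphi_j$ on $[0,\infty)$, to be applied to the failure probability. Let $\Phi_r$ be the sum of the $\varphi_j$ for which $T_j$ lies in phase $r$. The *value* of a certified plan $P$ for $b$ is

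$$\sum_{r\text{ in block }b}\mu_r\,\Phi_r(\bar S^P(r))+\sum_{r\text{ in block }b+1}(1-\mu_r)\,\Phi_r(\bar S^P(r)).\tag{8}$$

The algorithm has four steps.

1. Build a layered graph whose $b$-th layer consists of the interfaces for block $b$.
2. For each pair of interfaces in consecutive layers, compute the list of Lemma 4. If it is nonempty, join the pair by an edge carrying a plan of least value (8).
3. Find a path of least total value $V$ from layer 1 to layer $B$.
4. Splice the plans on this path by Theorem 2.

**Theorem 3** *For fixed $p$, $k$ and $\varepsilon$, the algorithm runs in polynomial time. For every schedule $\Sigma^*$, its output $\Sigma$ satisfies*

$$\sum_j\varphi_j\Big(S_\Sigma\big((1+20p\varepsilon)T_j\big)\Big)\ \le\ V\ \le\ \sum_j\varphi_j\Big((1+3\varepsilon)\big(S_{\Sigma^*}(T_j)+\eta\big)\Big),$$

*where the profiles refer to the original functions $q_{i\theta}$.*

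**Proof:** The graph has polynomial size, and each edge is computed in polynomial time.

Let $T_j$ lie in phase $r$ of block $b$. Then $T_j\le t_r\le(1+\varepsilon)T_j$, so $(1+17p\varepsilon)t_r\le(1+20p\varepsilon)T_j$. By (4), the inequality of arithmetic and geometric means, and convexity,

$$\varphi_j\big(S_\Sigma((1+20p\varepsilon)T_j)\big)\le(1-\mu_r)\varphi_j(\bar S^{P_{b-1}}(r))+\mu_r\varphi_j(\bar S^{P_b}(r)).$$

The right sides sum to $V$. Restoring the original $q_{i\theta}$ only decreases $S_\Sigma$. This proves the first inequality.

For the second, take the chain given by Lemma 3 for $\Sigma^*$. In terms of the original profile, its plans satisfy $S^P(r)\le S_{\Sigma^*}(t_r)+\eta$. Replace each plan by the one supplied by Lemma 4. The interfaces form a path in the graph, and the new plans satisfy

$$\bar S(r)\le(1+3\varepsilon)\big(S_{\Sigma^*}(t_r)+\eta\big).$$

Every phase containing some $T_j$ occurs in two plans, with weights summing to 1. Since $S_{\Sigma^*}(t_r)\le S_{\Sigma^*}(T_j)$, the value of this path is at most the stated bound. *Q.E.D.*

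Theorem 1 follows by choosing the functions $\varphi_j$; see Appendix A.2.

## 6. The Role of the Fixed Parameters

None of the three parameters in Theorem 1(a) can be made part of the input.

**Claim 3** *Unless P = NP, the task of Theorem 1(a) cannot be performed:*

1. *in time polynomial in the input size and $1/\varepsilon$, even for $p=k=1$;*
2. *in polynomial time for unbounded $p$, even for $k=1$ and $\varepsilon=1/2$;*
3. *in polynomial time for unbounded $k$, even for $p=n=1$ and $\varepsilon=1/2$.*

The reductions are in Appendix A.3. They are standard in form. The first follows the hardness proof for incremental knapsack of Bienstock, Sethuraman, and Ye (2013). The third uses the connection between portfolios and set cover exploited by Streeter et al. (2007a).

## 7. Conclusions

We have shown how to combine restarts, suspension and intensity control near-optimally for any number of independent tasks on any number of processors. The method requires concave speeds, free suspension, and fixed numbers of resource types and of algorithms per task. It controls the entire profile of the schedule, and so applies to deadlines and nonlinear costs as well as to the mean.

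The chain theorem of Finkelstein et al. (2003) links each switch of an optimal schedule to the preceding $2n-2$ values. The splicing theorem shows that, if a stretch of $1+\varepsilon$ is accepted, the number of runs that must be coordinated across time no longer depends on $n$.

The exponent of the running time is bounded by $k\cdot2^{\mathrm{poly}(p/\varepsilon)}$, so the algorithm is not practical as it stands. Several problems remain outside our results:

- reducing this exponent;
- switching costs, and runs that cannot be suspended;
- costs that depend on the individual lengths, such as their maximum;
- schedules that observe the progress of the runs.

## Appendix A. Formal Proofs

### A.1 Proof of Lemma 4

We use the following consequence of the ellipsoid method (Grötschel, Lovász, & Schrijver, 1988, Chapters 4 and 6). Suppose that a convex function on a nonempty rational polytope can be evaluated to any precision in polynomial time and has a Lipschitz constant of polynomial bit length. Then a rational point of the polytope, with value within any given tolerance of the minimum, can be found in polynomial time.

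We try all $W$ time rates for the prelude. The other time rates are fixed by the interfaces.

Let $A$ be the least integer with $\alpha^A\le\eta$. It is polynomial in $n$ and $\log(1/\eta)$. A *budget* is a vector $\beta\in(0,2]^d$ whose coordinates are multiples of $\varepsilon/n$. A *demand* is a vector $a\in\{0,\dots,A\}^{2L}$, indexed by the phases. There are polynomially many of each. A family of runs of task $g$ is *admissible* if its heavy runs in both blocks are exactly those that the interfaces list for the algorithms of $g$.

**One task.** We give a polynomial-time procedure that, given $g$, $\beta$ and $a$, either rejects or returns an admissible family with

$$\sum z\le(1+3\varepsilon)\beta,\qquad S_g(N(r))\le\alpha^{a_r-1}\quad\text{for all }r.\tag{9}$$

It does not reject if there is a *witness*, meaning an admissible family with $\sum z\le\beta$ and $S_g(N(r))\le\alpha^{a_r}$ for all $r$.

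We first simplify a witness. Products and quotients of vectors are taken coordinatewise. For a run with vector $z$, put $x=z/\beta$, so that $\sum x\le\mathbf1$. Call the run *large* if $\|x\|>\delta/2$, and *small* otherwise. There are at most $2d/\delta$ large runs. Since $\beta\le2\cdot\mathbf1$, every run that is heavy in either block is large.

Delete the small runs with $\|x\|\le\xi:=1/(4\Lambda t_{BL})$. Their prescribed lengths are at most $2\Lambda\xi t_{BL}<1$, so they do not affect (1). Replace each remaining small vector by $\beta\hat x$, whose norm is at most $\delta$. By Lemma 2(ii), these $\hat x$ lie in an explicit set $\mathcal T$ of polynomially many nonzero vectors, each of norm at most $\delta/2$, with total norm at most $\delta D$.

For a large run, start from $\beta\hat x$. On a block where the run is heavy, restore its original trace. On a block where it is light, truncate the coordinates at $\delta$. The new vector lies between $z$ and $\beta\hat x$.

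The modified witness is admissible and its failure probabilities have not increased. By Lemma 2(i), its total is at most $(1+2\varepsilon)\beta$. Given $\beta$ and the interfaces, there are only boundedly many possibilities for its large runs.

The procedure tries each such possibility that is admissible and has total at most $(1+2\varepsilon)\beta$. For each algorithm $i$ of the task and each $\tau\in\mathcal T$, it introduces a real variable $v_{i\tau}\ge0$, the number of small runs with vector $\beta\tau$. It then minimizes

$$\max_r\ \alpha^{-a_r}S_g(N(r))$$

subject to the total of all runs being at most $(1+2\varepsilon)\beta$.

The feasible region is a polytope. The length of each kind of run at each phase is a known rational, so $N(r)$ is affine in $v$. The objective is therefore convex by Claim 1. Since $h_{i\theta}\le\ln(1/\eta)$ and $\alpha^{-a_r}\le2/\eta$, it has the required Lipschitz bound.

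We minimize to within $\varepsilon/(3n)$, evaluate the result to within $\varepsilon/(3n)$, and accept if the computed value is at most $1+2\varepsilon/(3n)$. If a witness exists, some minimum is at most 1, and we accept. Whenever we accept, the true value is at most $1+\varepsilon/n=1/\alpha$.

We then round every $v_{i\tau}$ up to an integer. This does not increase $S_g$ and creates no heavy run. It adds at most $k\delta D\beta\le\varepsilon\beta$ to the total. Thus (9) holds.

**All tasks.** Run the procedure for every $g$, $\beta$ and $a$. By dynamic programming over the tasks, compute all sums $(\sum_g\beta_g,\sum_ga_g)$ obtainable by choosing one accepted pair per task, keeping one choice for each sum. The dimension is bounded, so there are polynomially many sums.

Retain the choices for which the total budget, used as $Z$, gives load at most $1+3p\varepsilon$ in every step. By (9), each yields a matching plan of load at most $(1+3\varepsilon)(1+3p\varepsilon)\le1+7p\varepsilon$, with certificate $a_{gr}-1$. These plans form the list.

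Now let $P$ be as in the lemma. Round the total vector of each task up to positive multiples of $\varepsilon/n$, obtaining budgets $\beta_g$. This raises each coordinate of the overall total by at most $\varepsilon$, and the load to at most $1+3p\varepsilon$. Let $a_{gr}$ be the largest integer in $\{0,\dots,A\}$ with $S_g(N^P(r))\le\alpha^{a_{gr}}$. Every pair $(\beta_g,a_g)$ has a witness, so the list contains a plan $P'$ with the same sums.

Fix $r$. If some $a_{gr}$ equals $A$, then $\alpha^{\sum_ga_{gr}}\le\eta$. Otherwise $S_g(N^P(r))>\alpha^{a_{gr}+1}$ for all $g$, and $\alpha^{\sum_ga_{gr}}\le\alpha^{-n}S^P(r)$. In both cases

$$\bar S^{P'}(r)=\alpha^{\sum_ga_{gr}-n}\le\alpha^{-2n}\max\big(S^P(r),\eta\big),$$

and $\alpha^{-2n}\le\exp(2\varepsilon)\le1+3\varepsilon$. *Q.E.D.*

### A.2 Proof of Theorem 1

After rescaling $\varepsilon$ and $\eta$, Theorem 3 gives, for every fixed rational $\varepsilon>0$ and every $\Sigma^*$,

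$$\sum_j\varphi_j\big(S_\Sigma((1+\varepsilon)T_j)\big)\le V\le\sum_j\varphi_j\big((1+\varepsilon)S_{\Sigma^*}(T_j)+\eta\big).\tag{10}$$

It suffices to prove each part with $1+O(\varepsilon)$ in place of $1+\varepsilon$.

**(a)** Take $\eta=\varepsilon\min_jG_j$ and $\varphi_j(x)=\max(0,x-(1+2\varepsilon)G_j)$. If the targets are achievable, (10) gives $V=0$. So if $V>0$ we may report that they are not. If $V=0$, then $S_\Sigma((1+\varepsilon)T_j)\le(1+2\varepsilon)G_j$ for all $j$.

**(b)** No run reaches length 1 before time $1/\Lambda$, so $X\ge1/\Lambda$ under every schedule. Put $T_j=(1+\varepsilon)^j/\Lambda$ for $j=0,\dots,J$, where $J\ge1$ is least with $T_J>T$. Put $c_j=u(T_j)-u(T_{j-1})$ and

$$u^-(x)=u(T_0)+\sum_{j=1}^Jc_j\mathbf1[x>T_j].$$

Then $u(x/(1+\varepsilon))\le u^-(x)$ for all $x$, and $u^-(x)\le u(x)$ for $x\ge T_0$. With $\varphi_j(x)=c_jx$, inequality (10) gives

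$$E\,u\!\left(\frac{X_\Sigma}{(1+\varepsilon)^2}\right)\le E\,u^-\!\left(\frac{X_\Sigma}{1+\varepsilon}\right)\le(1+\varepsilon)E\,u(X_{\Sigma^*})+\eta\,u(\infty).$$

Replacing $\eta$ by $\eta/(1+u(\infty))$ completes this part.

**(c)** Let $\ell^*$ be the largest jump point in the input. Call a class $\theta$ *safe* if some algorithm $i$ of its task has $q_{i\theta}(\ell^*)=0$, or has $m_i=\infty$ and $q_{i\theta}(\ell^*)<1$. If every task had an unsafe class, every schedule would fail forever with positive probability. Hence some task has only safe classes.

A *round* advances one run of each algorithm of that task by $\ell^*$, in turn, using all the resources. It uses a fresh run when $m_i=\infty$, and the first run otherwise. Whatever the class and the past, a round succeeds with probability at least some $\kappa>0$ of polynomial bit length. Repeating rounds therefore costs in expectation at most $\Gamma$, the charge of one round divided by $\kappa$.

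Put $T=\Gamma/\varepsilon$. Let $u(x)=x$ for $x\le T$ and $u(x)=T+\Gamma$ for $x>T$, so that $u(x)\le(1+\varepsilon)x$. Apply (b) with $\eta=\varepsilon/\Lambda$. Follow the resulting schedule $\Sigma$ up to charge $(1+\varepsilon)T$, and then repeat rounds. The expected charge is at most

$$E\min\big(X_\Sigma,(1+\varepsilon)T\big)+\Gamma\,S_\Sigma((1+\varepsilon)T)\le(1+\varepsilon)E\,u\!\left(\frac{X_\Sigma}{1+\varepsilon}\right).$$

This is at most $(1+\varepsilon)^3EX_{\Sigma^*}+(1+\varepsilon)\eta$, and $\eta\le\varepsilon EX_{\Sigma^*}$. *Q.E.D.*

### A.3 Proof of Claim 3

In all three reductions the prices are zero and each algorithm has one run.

**1.** Take an instance of 3-Partition: integers $b_1,\dots,b_{3m}$ in $(C/4,C/2)$ with sum $mC$. The problem is NP-hard even in unary (Garey & Johnson, 1979). Create $3m$ tasks, each with one class and one algorithm, on one processor. Let $q_i$ drop from 1 to $2^{-b_i}$ at length $b_i$. The targets are $S(jC)\le2^{-jC}$ for $j=1,\dots,m$. A partition meets them.

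Conversely, take $\varepsilon=1/(2mC)$. The runs completed by time $(1+\varepsilon)jC$ have $\sum b_i\le jC$. A failure probability of at most $(1+\varepsilon)2^{-jC}$ forces equality. The differences between these nested sets of runs form a partition.

**2.** Take a graph without isolated vertices and an integer $m$. Create a resource for each edge and a one-class task for each vertex $i$. Let $f_i(x)$ be the least share over the edges at $i$, and let $q_i$ drop to $1/2$ at length 1. An independent set of size $m$ gives $S(1)\le2^{-m}$.

The lengths of two adjacent runs sum to at most the elapsed time. Hence the runs completed by time $3/2$ form an independent set. If $S(3/2)\le\frac32\cdot2^{-m}$, this set has at least $m$ vertices.

**3.** It is NP-hard to distinguish set systems with a cover of size $m$ from those with no cover of size at most $3m/2$ (see, e.g., Dinur & Steurer, 2014). Create one task on one processor, whose $C$ equally likely classes are the elements. Each set is an algorithm that solves exactly its own elements, at length 1. A cover of size $m$ meets the target $S(m)\le1/(2C)$. A schedule with $S(3m/2)\le3/(4C)$ leaves no class unsolved, and so yields a cover of size at most $3m/2$. *Q.E.D.*
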